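\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\O{\Omega}
\def\ox{\bar{x}}
\def\oz{\bar{z}}
\def\h{\hfill$\triangle$\medskip}

\begin{document}
\begin{center}
{\bf A DIRECT PROOF OF OPTIMALITY CONDITIONS FOR THE GENERALIZED
FERMAT-TORRICELLI PROBLEM}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Mordukhovich and Nam obtained a necessary
condition for a point of an Asplund space to minimize the sum of the minimal
times needed to reach finitely many closed sets. Their proof combines the sum
rule for limiting subdifferentials with subgradient estimates for minimal time
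functions. We give a short proof that uses neither. It needs only the dense
Fr\'echet differentiability of convex functions, which is the original
definition of Asplund spaces, together with Zorn's lemma and one application of
Ekeland's principle. The main step is to lower a convex cost function as far as
possible and then to differentiate it at a single point. The proof also shows
that the well-posedness assumption can be replaced by the existence of
projections, and that the condition holds for every choice of them.}

\section{Introduction and Problem Formulation}

Fermat asked for the point of the plane whose total distance to three given
points is least. Torricelli's answer can be read as a balance of forces: unless
the minimizer is one of the given points, the three unit vectors directed to it
from these points add up to zero. Mordukhovich and Nam \cite{mn} extended this
balance law to nonconvex targets in infinite dimensions. A version with
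constraints appears in \cite{mns}. The recent papers \cite{hc1,hc2} develop the
convex theory, and \cite{hc1} refers to \cite{mn} for the nonconvex case.

The setting is as follows. Let $X$ be a real Banach space, let $F\subset X$ be
closed, bounded, and convex with $0\in{\rm int}\,F$, and let
$\O_1,\ldots,\O_n\subset X$ be nonempty and closed. These assumptions are in
force throughout. The {\em minimal time function} and the {\em generalized
projection} of a target $\O$ are
\[
T^F_\O(x):=\inf\big\{t\ge0\;\big|\;\O\cap(x+tF)\ne\emptyset\big\},\qquad
\Pi^F_\O(x):=\big(x+T^F_\O(x)F\big)\cap\O,
\]
and the {\em generalized Fermat-Torricelli problem} is to
\begin{equation}\label{ft}
\mbox{minimize }\;T(x):=\sum_{i=1}^nT^F_{\O_i}(x),\quad x\in X.
\end{equation}
Let $\rho_F(x):=\inf\{t\ge0\,|\,x\in tF\}$ be the Minkowski gauge, let $N$ be
the limiting normal cone, and put
\begin{equation}\label{A}
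A_i(x):=\bigcup_{\omega\in\Pi^F_{\O_i}(x)}
\big[-\partial\rho_F(\omega-x)\cap N(\omega;\O_i)\big].
\end{equation}
The main theorem of \cite{mn}, Theorem~4.2 there, says that if $X$ is Asplund,
then a local solution $\ox$ to \eqref{ft} satisfies
\begin{equation}\label{main}
0\in\sum_{i=1}^nA_i(\ox),
\end{equation}
provided that $T^F_{\O_i}$ is well posed at $\ox$ whenever $\ox\notin\O_i$.

The proof in \cite{mn} assembles three results. Two of them are estimates from
\cite{mn2} for the limiting subgradients of $T^F_\O$, one at points of $\O$ and
one at points outside it. The third is the limiting sum rule
\cite[Theorem~2.33]{m}, which comes from the fuzzy calculus and the extremal
principle in Asplund spaces \cite{f,ms}. These are in turn proved by a smooth
variational principle in a space with a Fr\'echet smooth norm, followed by a
separable reduction for Fr\'echet subgradients or normals; see \cite{cf} for a
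modern form of the reduction.

We replace all of this by two steps. First, we treat the points of the targets
as variables. Then \eqref{ft} becomes the minimization of a {\em convex}
function over a closed set, and $T^F_\O$ is never differentiated. Such a
reformulation has been used for convex targets in $\R^m$; see \cite{ncp,rmv}.
Second, we prove the optimality condition for the new problem directly
(Theorem~\ref{key}). Its statement is a known case of the sum rule, but quoting
it would leave the hard part of the argument out of sight. The proof given here
involves no renorming, no smooth variational principle, and no separable
reduction for nonconvex objects.

That proof is the contribution of this paper, and we have not seen it
elsewhere. Two older ideas lie behind it. Passing to a minimal function by
Zorn's lemma is familiar from proofs of the Hahn-Banach theorem \cite{si}. The
use we make of minimality is modeled on a fact from integer programming: a
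maximal lattice-free convex set has a lattice point in the relative interior of
each facet, since otherwise it could be enlarged; see \cite{a,l}. For us a
point of Fr\'echet differentiability takes the place of a facet.

Section~2 lists the definitions and the two theorems that we quote. Section~3
treats convex functions on closed sets. Section~4 proves \eqref{main}, recovers
the Hilbert space and convex versions from \cite{mn}, and shows that the Asplund
assumption cannot be dropped. We write $\B$ for the closed unit ball, and
products of spaces carry the sum norm.

\section{Tools of Variational Analysis}

The symbol $\partial$ always denotes the subdifferential of convex analysis.
Normals are defined as in \cite{mn}. For $x\in\O$ and $\ve\ge0$, the set
$\widehat N_\ve(x;\O)$ of {\em $\ve$-normals} consists of all $x^*\in X^*$ with
\[
\limsup_{u\to x,\;u\in\O}\frac{\la x^*,u-x\ra}{\|u-x\|}\le\ve.
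\]
The {\em limiting normal cone} $N(\ox;\O)$ consists of the weak$^*$ limits of
sequences $x^*_k\in\widehat N_{\ve_k}(x_k;\O)$ with $x_k\in\O$, $x_k\to\ox$, and
$\ve_k\downarrow0$. For convex $\O$ it is the normal cone of convex analysis.
Two properties are immediate for $\ve$-normals and pass to the limit. Each
component of a normal to a product of sets is normal to the corresponding
factor (move one coordinate at a time). The only limiting normal at an interior
point is $0$ (an $\ve$-normal there has norm at most $\ve$).

Since $F$ is convex and $0\in{\rm int}\,F$, the gauge $\rho_F$ is sublinear and
Lipschitz. The definitions give
\begin{equation}\label{gauge}
T^F_\O(x)=\inf_{w\in\O}\rho_F(w-x),\quad\mbox{with the infimum attained at each }
\omega\in\Pi^F_\O(x).
\end{equation}
The function $T^F_\O$ is {\em well posed} at $\ox\notin\O$ if, whenever
$x_k\to\ox$ and $T^F_\O(x_k)\to T^F_\O(\ox)$, some sequence
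$w_k\in\Pi^F_\O(x_k)$ has a convergent subsequence. Taking $x_k=\ox$ shows that
then $\Pi^F_\O(\ox)\ne\emptyset$, and this is all that we use. For $\ox\in\O$
we have $\Pi^F_\O(\ox)=\{\ox\}$.

We quote two classical theorems. The first says that the two usual definitions
of an {\em Asplund space} agree; see \cite[Theorem~2.34]{p}. Property (a) is the
original one, and (b) is the one adopted in \cite{mn}.

\begin{Theorem}\label{asp}{\bf(Asplund spaces).} For a Banach space $Z$ the
following are equivalent:

{\bf(a)} Each continuous convex function on an open convex subset of $Z$ is
Fr\'echet differentiable at a dense set of points.

{\bf(b)} Each separable subspace of $Z$ has a separable dual.
\end{Theorem}

By (b), the powers $X^m$ of an Asplund space $X$ are Asplund, since a separable
subspace of $X^m$ lies in $Y^m$ for some separable subspace $Y\subset X$. The
second theorem is from \cite{e}.

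\begin{Theorem}\label{ek}{\bf(Ekeland's principle).} Let $M$ be a closed subset
of a Banach space, let $\ph\colon M\to\R$ be continuous and bounded below, and
let $s\in M$ and $\ve>0$. Then there is $v\in M$ such that
\[
\ph(v)+\ve\|v-s\|\le\ph(s)\quad\mbox{and}\quad
\ph(v)\le\ph(x)+\ve\|x-v\|\;\mbox{ for all }\;x\in M.
\]
\end{Theorem}

The next fact is also classical (cf.\ \cite{lp}). We include its standard
proof.

\begin{Lemma}\label{seq}{\bf(weak$^*$ convergent subsequences).} If $Z$ is
Asplund, then each bounded sequence $\{p_k\}\subset Z^*$ has a weak$^*$
convergent subsequence.
\end{Lemma}
{\bf Proof.} The function $q(x):=\limsup_k\la p_k,x\ra$ is convex and
Lipschitz, so it has a derivative $p$ at some point $e$. Pass to a subsequence
with $\la p_k,e\ra\to q(e)$. Along it we have
$\limsup_k\la p_k,u\ra\le\big(q(e+tu)-q(e)\big)/t$ for all $u\in Z$ and $t>0$.
Letting $t\downarrow0$ and using both $u$ and $-u$ gives
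$\la p_k,u\ra\to\la p,u\ra$. \h

\section{Minimization of Convex Functions over Closed Sets}

This section contains the main step. If the cost function $g$ below is
Fr\'echet differentiable at the minimizer, then its negative derivative is
normal to $S$ and there is nothing to prove. In general we replace $g$ by a
nearby convex function $h$ that cannot be lowered any further. Every attempt to
lower $h$ at a point of differentiability is then blocked by a point of $S$,
and near that point we find the required normal.

\begin{Theorem}\label{key}{\bf(convex functions on closed sets).} Let $S$ be a
closed subset of an Asplund space $Z$, and let $g\colon Z\to\R$ be convex and
Lipschitz. If $\oz\in S$ minimizes $g$ over $S$, then there is
$p\in\partial g(\oz)$ with $-p\in N(\oz;S)$.
\end{Theorem}
{\bf Proof.} We may assume that $\oz=0$ and $g(0)=0$, so that $g\ge0$ on $S$.
Fix $\ve>0$.

{\em Step 1: a minimal function.} Let $\mathcal H$ be the family of convex
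functions $h\colon Z\to\R$ such that
\begin{equation}\label{H}
g-\ve^2\le h\le g\;\mbox{ on }Z,\qquad h+\ve\|\cdot\|\ge0\;\mbox{ on }S.
\end{equation}
It contains $g$ and the pointwise infimum of each of its nonempty chains. By
Zorn's lemma it has a minimal element $h$. This function is continuous, being
convex and majorized by $g$, and $h(0)=0>g(0)-\ve^2$. Since $Z$ is Asplund, $h$
has a Fr\'echet derivative $p$ at some point $z$ with $\|z\|\le\ve$ and
$h(z)>g(z)-\ve^2$. By convexity,
\begin{equation}\label{sub}
g(x)\ge h(x)\ge g(z)-\ve^2+\la p,x-z\ra\quad\mbox{for all }x\in Z.
\end{equation}
Choose $r\in(0,\ve)$ such that
\begin{equation}\label{diff}
h(z+u)\le h(z)+\la p,u\ra+\ve\|u\|\quad\mbox{whenever }\|u\|\le r,
\end{equation}
and then $\delta\in(0,\ve r)$ such that $h(z)-\delta\ge g(z)-\ve^2$.

{\em Step 2: a blocking point.} Lower $h$ by $\delta$ at $z$ and take the convex
hull:
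\[
\widetilde h(x):=\inf\big\{(1-\lambda)h(y)+\lambda(h(z)-\delta)\;\big|\;
x=(1-\lambda)y+\lambda z,\;y\in Z,\;0\le\lambda\le1\big\}.
\]
Then $\widetilde h$ is convex, $\widetilde h\le h$, and
$\widetilde h(z)<h(z)$. Also $\widetilde h\ge g-\ve^2$, by the choice of
$\delta$ and the convexity of $g$. As $h$ is minimal, $\widetilde h$ must
violate the second condition in \eqref{H}. So there are $y\in Z$ and
$\lambda\in[0,1]$ such that $s:=(1-\lambda)y+\lambda z$ lies in $S$ and
\begin{equation}\label{block}
(1-\lambda)h(y)+\lambda(h(z)-\delta)+\ve\|s\|<0.
\end{equation}
Here $\lambda>0$ because $h\in\mathcal H$. Moreover $\|s\|<\ve$, because
$\ve\|s\|<-\widetilde h(s)\le\ve^2-g(s)\le\ve^2$.

{\em Step 3: an approximate normal.} Let $M:=S\cap(s+\lambda r\B)$. Each
$x\in M$ can be written as $x=(1-\lambda)y+\lambda(z+u)$ with
$u=(x-s)/\lambda$ and $\|u\|\le r$. Using in turn \eqref{H}, the convexity of
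$h$ with \eqref{diff}, and \eqref{block}, we get
\begin{align*}
-\ve\|x\|\le h(x)&\le(1-\lambda)h(y)+\lambda h(z)+\la p,x-s\ra+\ve\|x-s\|\\
&<\lambda\delta-\ve\|s\|+\la p,x-s\ra+\ve\|x-s\|.
\end{align*}
Hence $\ph(x):=\la p,x-s\ra+2\ve\|x-s\|$ satisfies $\ph>-\lambda\delta$ on $M$,
while $\ph(s)=0$. Let $v\in M$ be given by Theorem~\ref{ek}. Its first
inequality yields $\ve\|v-s\|<\lambda\delta<\ve\lambda r$. Thus $\|v\|<2\ve$,
and $M$ contains all points of $S$ near $v$. Its second inequality yields
$\la-p,x-v\ra\le3\ve\|x-v\|$ for $x\in M$. Therefore
$-p\in\widehat N_{3\ve}(v;S)$.

{\em Step 4: the limit.} Let $z_k,v_k,p_k$ be the elements $z,v,p$ obtained for
$\ve=1/k$. Then $z_k\to0$ and $v_k\to0$. By \eqref{sub}, each $p_k$ is the slope
of an affine minorant of $g$, so $\|p_k\|$ is at most the Lipschitz constant of
$g$. By Lemma~\ref{seq}, a subsequence of $\{p_k\}$ has a weak$^*$ limit $p$.
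Step~3 gives $-p\in N(0;S)$, and passing to the limit in \eqref{sub} gives
$p\in\partial g(0)$. \h

\begin{Remark}\label{conv}{\bf(convex sets).} {\rm If $S$ is convex, then
Theorem~\ref{key} holds in every Banach space. Indeed, with $\oz=0$ and
$g(0)=0$, separate the open convex set $\{(x,t)\,|\,t>g(x)\}$ from
$S\times\{0\}$. The separating hyperplane contains the origin and is not
vertical. It is therefore the graph of some $p\in Z^*$ with $p\le g$ on $Z$ and
$p\ge0$ on $S$.}
\end{Remark}

\section{Generalized Fermat-Torricelli Problem: Optimality Conditions}

We now prove \cite[Theorem~4.2]{mn}, in a slightly stronger form.

\begin{Theorem}\label{nec}{\bf(necessary optimality conditions in Asplund
spaces).} Let $X$ be Asplund, and let $\ox$ be a local optimal solution to
\eqref{ft}. Then for every choice of $\omega_i\in\Pi^F_{\O_i}(\ox)$,
$i=1,\ldots,n$, there are
\begin{equation}\label{bal}
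a_i\in-\partial\rho_F(\omega_i-\ox)\cap N(\omega_i;\O_i)\quad\mbox{with}\quad
a_1+\cdots+a_n=0.
\end{equation}
In particular, \eqref{main} holds if $T^F_{\O_i}$ is well posed at $\ox$ for
each $i$ with $\ox\notin\O_i$.
\end{Theorem}
{\bf Proof.} Choose $\gamma>0$ such that $\ox$ minimizes $T$ over
$\ox+\gamma\B$. In $Z:=X^{n+1}$ put
\[
g(x,w_1,\ldots,w_n):=\sum_{i=1}^n\rho_F(w_i-x),\qquad
S:=(\ox+\gamma\B)\times\O_1\times\cdots\times\O_n,
\]
and $\oz:=(\ox,\omega_1,\ldots,\omega_n)$. By \eqref{gauge} we have
$g(x,w_1,\ldots,w_n)\ge T(x)\ge T(\ox)=g(\oz)$ on $S$. Theorem~\ref{key}
therefore provides $a=(a_0,a_1,\ldots,a_n)\in N(\oz;S)$ with
$-a\in\partial g(\oz)$.

Taking components of the normal $a$ gives $a_i\in N(\omega_i;\O_i)$ for
$i\ge1$. It also gives $a_0=0$, since $\ox$ is interior to $\ox+\gamma\B$.
Varying only $w_i$ in the subgradient inequality gives
$-a_i\in\partial\rho_F(\omega_i-\ox)$. Finally, $g$ does not change when the
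same vector is added to all of its arguments, so $a_0+a_1+\cdots+a_n=0$. This
proves \eqref{bal}.

Under the well-posedness assumption all the sets $\Pi^F_{\O_i}(\ox)$ are
nonempty, as noted in Section~2. Then \eqref{bal} implies \eqref{main}. \h

The other two optimality theorems of \cite{mn}, Theorems~4.3 and~4.6 there, now
take a few lines each. For $F=\B$ we denote the distance and the metric
projection by ${\rm d}$ and $\Pi$.

\begin{Corollary}{\bf(distances in Hilbert spaces).} Let $X$ be a Hilbert space,
let $F=\B$, and let $\ox$ be a local optimal solution to \eqref{ft} with
$\Pi(\ox;\O_i)\ne\emptyset$ for all $i$. Then \eqref{main} holds, where
\[
A_i(\ox)=\frac{\ox-\Pi(\ox;\O_i)}{{\rm d}(\ox;\O_i)}\;\mbox{ if }\ox\notin\O_i,
\qquad A_i(\ox)=N(\ox;\O_i)\cap\B\;\mbox{ if }\ox\in\O_i.
\]
\end{Corollary}
{\bf Proof.} By Theorem~\ref{nec} we only need to evaluate \eqref{A}. The
subdifferential of the norm is $\B$ at $0$ and $\{u/\|u\|\}$ at $u\ne0$. For
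$\omega\in\Pi(\ox;\O_i)$ and $x\in\O_i$, squaring
$\|\ox-\omega\|\le\|\ox-x\|$ gives
$2\la\ox-\omega,x-\omega\ra\le\|x-\omega\|^2$. So all positive multiples of
$\ox-\omega$ lie in $N(\omega;\O_i)$, and both formulas follow. \h

\begin{Theorem}{\bf(necessary and sufficient conditions for convex targets).}
Let $X$ be any Banach space, let all $\O_i$ be convex, and let $\ox\in X$ and
$\omega_i\in\Pi^F_{\O_i}(\ox)$, $i=1,\ldots,n$. Then $\ox$ is an optimal
solution to \eqref{ft} if and only if there are $a_1,\ldots,a_n$ satisfying
\eqref{bal}.
\end{Theorem}
{\bf Proof.} For necessity, repeat the proof of Theorem~\ref{nec} with
Remark~\ref{conv} in place of Theorem~\ref{key}. Conversely, \eqref{bal} implies
for all $x\in X$ and $w_i\in\O_i$ that
\[
\sum_{i=1}^n\rho_F(w_i-x)\ge T(\ox)-\sum_{i=1}^n\la a_i,w_i-\omega_i\ra
+\Big\la\sum_{i=1}^na_i,\,x-\ox\Big\ra\ge T(\ox).
\]
Taking the infimum over the $w_i$ gives $T(x)\ge T(\ox)$. \h

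For nonconvex targets no argument valid in all Banach spaces can prove
\eqref{main}. The following example, which adapts the rough norm construction
of \cite{fm}, shows this.

\begin{Example}{\bf(failure outside Asplund spaces).} {\rm Let
$X=\ell^1\times\R$, $F=\B$, $\ox=(0,-1)$, $\O_1=\{\ox\}$, and
$\O_2=\{(u,t)\,|\,t\ge-\|u\|/2\}$. By the triangle inequality, $\ox$ solves
\eqref{ft}. For $(b,c)\notin\O_2$ and $(u,t)\in\O_2$ we have
\[
\|u-b\|+|t-c|\ge\tfrac12\|u-b\|+\big(-\tfrac12\|b\|-c\big),
\]
so the only projection of $(b,c)$ to $\O_2$ is $(b,-\|b\|/2)$. Hence
$T^F_{\O_2}$ is well posed at $\ox$, the projection of $\ox$ is the origin, and
every $(u^*,\tau)\in A_2(\ox)$ has $\tau=-1$.

Now let $(u^*,\tau)$ be an $\ve$-normal to $\O_2$ at any point $(u,t)\in\O_2$.
Given $\gamma>0$, pick a coordinate $j$ with $|u_j|\le\gamma/4$. Both points
$(u\pm\gamma e_j,\,t-\gamma/4)$ lie in $\O_2$, at distance $5\gamma/4$ from
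$(u,t)$. Adding the $\ve$-normal inequalities for them and letting
$\gamma\downarrow0$ gives $-\tau\le5\ve$. So every limiting normal to $\O_2$ has
$\tau\ge0$. Thus $A_2(\ox)=\emptyset$, and \eqref{main} fails.}
\end{Example}

\end{document}
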